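# Score-based hypothesis testing needs no density bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models compare distributions through the scores of their noised versions. The minimax rate of testing in the resulting Fisher divergence has been known for densities on an interval that are bounded above and below. We determine the rate when the null and the alternative are arbitrary probability measures on a cube of any fixed dimension $d$. Our bounds match up to constants, including all logarithmic factors. They reveal two critical dimensions, $d=4$ and $d=5$. For $d\le5$ the rate also jumps at the noise level $2d/\log n$, and an arbitrarily narrow relative window around this jump is the only range left open. For nulls with bounded densities, we show that the previously known rate needs no density assumption on the alternative if the divergence is weighted as in score matching. Finally, aggregating one regularized Fisher statistic over noise levels attains the minimax testing rate in total variation in every dimension, without density bounds, and adapts to unknown smoothness.

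## 1 Introduction

Diffusion models are used for data that concentrate near thin sets and have modes of very different weights. Adding noise gives such data a score even when they have no density. A theory of score-based testing should therefore allow atoms, singular supports and empty regions.

The paper *Diffusion models are optimal for hypothesis testing*, cited below as DOHT, introduced the minimax formulation studied here. It treats densities on $[-1,1]$ lying between two positive constants. The two noised densities are then comparable everywhere, so the Fisher divergence is bounded by a quadratic functional. Without that assumption the unknown density in the denominator of the score can be exponentially small, and the answer changes.

Density lower bounds have been removed for score estimation, up to logarithms (Zhang et al., 2024). Bounds on the Fisher divergence in terms of the Hellinger distance go back to Jiang & Zhang (2009). Chen & Wu (2026) made them sharp for a fixed support and noise level. Moushegian et al. (2025) and Adibi et al. (2026) use scores to distinguish two specified distributions, and English et al. (2026) study two-sample tests along a noising process. These works do not give the testing rate in Fisher divergence.

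### 1.1 Background on diffusion models

Let $\mathcal P$ be the set of all probability measures on $[-1,1]^d$, and let $\varphi_t$ be the $N(0,tI_d)$ density. The variance exploding process (Song et al., 2021) started from $P$ has density $p_t=P*\varphi_t$ at time $t$. Its time reversal is driven by the score $\nabla\log p_t$. By Tweedie's formula, $y+t\nabla\log p_t(y)$ is the posterior mean of the starting point given the current position $y$.

### 1.2 Hypothesis testing

We observe $X_1,\dots,X_n$ i.i.d. from an unknown $P\in\mathcal P$. The null $Q\in\mathcal P$ is known, and $q_t=Q*\varphi_t$. Following DOHT, consider
$$
H_0:P=Q,\qquad H_1:\ \mathbb F_t(P\|Q):=\int|\nabla\log p_t-\nabla\log q_t|^2q_t\ \ge\ \varepsilon_t^2. \tag{1}
$$
The risk of a test is its Type I error plus its largest Type II error. We write $\varepsilon_t^*$ for the minimax separation at the least favorable null (Definition 1).

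For $d=1$ and densities bounded above and below, DOHT obtains the squared rate
$$
\frac1{nt^2}\wedge\frac1{nt^{5/4}}\wedge\frac1t. \tag{2}
$$

**Question 1.** *What replaces (2) when $d$, $P$ and $Q$ are arbitrary?*

DOHT also aggregates over $t$ to detect $\alpha$-Hölder alternatives at total variation distance $n^{-2\alpha/(4\alpha+1)}$. That result uses the density bounds, a smooth periodic null, knowledge of $\alpha$, and a separate Fourier statistic at small $t$.

**Question 2.** *Can aggregation remain optimal without these four ingredients?*

### 1.3 Main contributions

Throughout, fix $d\ge1$ and $\delta\in(0,1)$, and let $n\ge e^{4d}$. Put
$$
t_*=\frac{2d}{\log n},\qquad \lambda=1+\log_+(nt^{d/4}).
$$

**Main Theorem.** *For problem (1),*
$$
(\varepsilon_t^*)^2\asymp\frac1{nt^2}\quad(t\ge1),\qquad\quad
(\varepsilon_t^*)^2\asymp\frac1{nt^{(d+5)/4}}\quad((1+\delta)t_*\le t\le1).
$$
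*For smaller $t$, the order of $(\varepsilon_t^*)^2$ is as follows.*

| | $n^{-4/d}\le t\le(1-\delta)t_*$ | $0<t<n^{-4/d}\wedge(1-\delta)t_*$ |
|---|---|---|
| $d=1$ | $\dfrac1{nt^2}$ | $\dfrac1{nt^2}$ |
| $d=2,3$ | $\dfrac1{nt^2}+\dfrac{\lambda^{(7-d)/8}}{nt^{1+d/4}}$ | $\dfrac1{nt^2}$ |
| $d=4$ | $\dfrac{\sqrt{\log(1/t)}+\lambda^{3/8}}{nt^2}$ | $\dfrac{\sqrt{\log n}}{nt^2}$ |
| $d=5$ | $\dfrac{\lambda^{1/4}\sqrt{\log(2\lambda)}}{nt^{9/4}}$ | $\dfrac{n^{-4/5}}{t^2}$ |
| $d\ge6$ | $\dfrac{\lambda^{1/4}}{nt^{1+d/4}}$ | $\dfrac{n^{-4/d}}{t^2}$ |

*For $d\ge6$, the first column remains valid for $|t/t_*-1|<\delta$.*

The upper bounds are Theorems 1–3 and the lower bounds are Theorem 6. Across $t_*$ the rate jumps by a factor $(\log n)^{(5-d)/8}$ for $d\le4$, and by $\sqrt{\log\log n}$ for $d=5$. In these dimensions we do not determine the rate inside the window $|t/t_*-1|<\delta$.

Three effects explain the table.

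- **Emptied regions.** An alternative can empty a region that is light under the null. Wide regions change the score more, but narrow ones are more numerous and easier to hide. The two balance at $d=4$.
- **Moving jumps.** A light component next to a much heavier one makes the posterior mean jump, and changing the light mass moves the jump. This produces the powers of $\lambda$ and the critical dimension $5$.
- **Gaussian tails.** For $t>t_*$, the noised bulk of the distribution outweighs a mass $1/n$ anywhere in the cube. An undetectable alternative can then no longer empty a region of the noised density.

Theorem 4 strengthens (2) directly. It keeps the bounds on the null density, removes those on the alternative, and allows any $d$. Theorem 5 answers Question 2 affirmatively.

## 2 Testing in Fisher divergence

Divide the observations by $\sqrt t$. The noise density is then $\varphi=\varphi_1$, and $P,Q$ live on $\mathcal X=[-R,R]^d$ with $R=t^{-1/2}$. Write
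$$
p=P*\varphi,\qquad q=Q*\varphi,\qquad w=\log(p/q),\qquad F=\int|\nabla w|^2q=t\,\mathbb F_t .
$$

Call a functional $\Psi(P)\ge0$ *detectable at level $\rho$* if, for every $\eta\in(0,1)$, some test of $Q$ against $\{\Psi\ge C_\eta\rho\}$ has risk at most $\eta$. The constant $C_\eta$ may not depend on $n$, $t$ or $Q$. A sum of boundedly many detectable functionals is detectable at the sum of their levels: reject when any of the tests does.

A *kernel* is a function $K(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$, where $\Phi$ is a bounded measurable map into a separable Hilbert space. Define
$$
S_K=\iint K\,d(P-Q)^{\otimes2},\qquad
\operatorname{cost}(K)=\frac{\|K\|_{L^2(Q\otimes Q)}}n+\frac{\sup_xK(x,x)}{n^2}.
$$
The cost is subadditive and involves only the null.

**Proposition 1.** *If $\operatorname{cost}(K)\le\rho$, then $S_K$ is detectable at level $\rho$.*

The test thresholds the usual kernel $U$-statistic, after replacing $K$ by a power series in $K$. This replacement controls the variance under arbitrary alternatives.

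### 2.1 Very high noise regime

When $R\le1$, the ratio $q/p$ grows at most exponentially, and a single kernel bounds $F$.

**Theorem 1.** *If $t\ge1$, then $F$ is detectable at level $R^2/n$.*

Proposition 1 and Theorem 1 are proved in Appendix B.1.

### 2.2 High noise regime

For $R\ge1$, write $F=F_++F_-$, where $F_+$ is the integral over $\{w>-6\}$ and $F_-$ is the integral over $\{w\le-6\}$. Set
$$
D=R\wedge\sqrt\lambda,\qquad \rho_0=\frac{\sqrt{R^dD}}n.
$$

**Proposition 2.** *If $1\le R^{d/2}\le n$, then $F_++\int(p-2q)_+$ is detectable at level $\rho_0$.*

The proof adds a small uniform component to both measures. Regularized denominators are familiar from empirical Bayes and from testing (Jiang & Zhang, 2009; Acharya et al., 2015; Hagrass et al., 2023).

For $F_-$ we locate the mass that $P$ has removed. A *cell* is a dyadic subcube of $\mathcal X$ if $d\ge2$, and any bounded nondegenerate interval if $d=1$. The dyadic cubes of each generation are taken to partition $\mathcal X$, and $\ell(I)$ denotes side length. A cell $I$ is a *hole* if $P(I)<Q(I)/2$.

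Nonnegative weights $a=(a_I)$ on the dyadic cubes are *admissible* if they do not depend on $P$ and
$$
a_J\le a_I\,\ell(J)/\ell(I)\qquad\text{whenever }J\subseteq I\text{ and }a_I>0.
$$
Let $\|a\|^2=\sum_Ia_I^2$ and $\mathcal H(a)=\sum_{I\text{ a hole}}a_IQ(I)$.

**Proposition 3.** *For any sequence of admissible weights $a^{(k)}$, the sum $\sum_k\mathcal H(a^{(k)})$ is detectable at level $n^{-1}\sum_k\|a^{(k)}\|$.*

Above $t_*$, holes that escape detection make a negligible contribution.

**Theorem 2.** *If $(1+\delta)t_*\le t\le1$, then $F$ is detectable at level $\rho_0=R^{(d+1)/2}/n$.*

These three results are proved in Appendix B.2.

### 2.3 Low noise regime

Below $t_*$, holes of all widths matter. With $L_0=1\vee Rn^{-2/d}$, define
$$
\rho_1=\frac{R^{d/2}}n\Big(\int_{L_0}^{2R}\ell^{3-d}\,d\ell\Big)^{1/2},\qquad
\rho_2=\rho_0\Big(\int_1^{2\sqrt D}\ell^{4-d}\,d\ell\Big)^{1/2}.
$$

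**Theorem 3.** *Let $t\le1$. Then $F$ is detectable at level $\rho_1+\rho_2$ if $n\ge R^{d/2}$, and at level $\rho_1$ otherwise.*

The proof is in Appendix B.3. For $t\le2t_*$ we have $D\asymp\sqrt\lambda$. Evaluating the two integrals and dividing by $t$ gives the table. For $d\ge6$ and $n\ge R^{d/2}$, the level is of order $\rho_0$, so no window needs to be excluded.

### 2.4 Nulls with bounded densities

Score matching weights the squared score difference by the data. Let $\widetilde{\mathbb F}_t$ be defined as in (1), with weight $p_t$ in place of $q_t$.

**Theorem 4.** *Suppose the null has a density on $[-1,1]^d$ lying between two positive constants. Over all $P\in\mathcal P$, the divergence $\widetilde{\mathbb F}_t$ is detectable at level*
$$
\frac1{nt^2}\wedge\frac1{nt^{1+d/4}}\wedge\frac1t.
$$
*This rate is optimal for the uniform null.*

On the class considered in DOHT we have $\widetilde{\mathbb F}_t\asymp\mathbb F_t$, so the case $d=1$ recovers (2). The proof is in Appendices B.4 and C.2.

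## 3 Testing in total variation distance

This section uses the original units. Let $\Delta_hg=g(\cdot+h)-g$ and $m=\lfloor\alpha\rfloor+1$. Define $\mathcal G_\alpha(B)$ as the set of $P\in\mathcal P$ for which $P-Q$ has a density $g$ satisfying
$$
\|\Delta_h^mg\|_{L^1(\mathbb R^d)}\le B|h|^\alpha\qquad\text{for all }h\in\mathbb R^d .
$$
Only the difference must be smooth, and only in $L^1$. For suitable $B$ this class contains the Hölder class of DOHT.

### 3.1 Exploiting smoothness

We use one regularized Fisher divergence at all noise levels:
$$
\mathbb U_t=\int\Big|\nabla\frac{1+p_t}{1+q_t}\Big|^2(1+q_t).
$$

**Proposition 4.** *If $P\in\mathcal G_\alpha(B)$ and $t\le1$, then $\mathrm d_{\rm TV}(P,Q)^2\lesssim t^\alpha+\int_t^\infty\mathbb U_s\,ds$.*

Thus the small noise levels can be dropped, however large $\alpha$ is.

### 3.2 Aggregation

With $u_{i,t}=(\varphi_t(\cdot-X_i)-q_t)/(1+q_t)$, define
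$$
\widehat{\mathbb U}_t=\frac1{n(n-1)}\sum_{i\ne j}\int\nabla u_{i,t}\cdot\nabla u_{j,t}\,(1+q_t),
\qquad \widehat A_t=\int_t^\infty\widehat{\mathbb U}_s\,ds.
$$

**Theorem 5.** *Let $Q\in\mathcal P$, $\alpha,B>0$ and $\eta\in(0,1)$. The constants below do not depend on $Q$ or $n$.*

*(a) Take $t=n^{-4/(4\alpha+d)}$. The test $\mathbb 1\{\widehat A_t>C'_\eta t^\alpha\}$ has risk at most $\eta$ against all $P\in\mathcal G_\alpha(B)$ with $\mathrm d_{\rm TV}(P,Q)\ge Cn^{-2\alpha/(4\alpha+d)}$.*

*(b) Let $\mathcal T=\{2^{-j}:j\in\mathbb N,\ \log n\le2^{jd/2}\le n^2/\log n\}$. For a universal constant $C_*$, reject if*
$$
\max_{t\in\mathcal T}\ nt^{d/4}\widehat A_t>C_*\sqrt{\log\log n}.
$$
*For all large $n$, this test has risk at most $\eta$ against all $P\in\mathcal G_\alpha(B)$ with*
$$
\mathrm d_{\rm TV}(P,Q)\ge C\big(\sqrt{\log\log n}/n\big)^{2\alpha/(4\alpha+d)}.
$$

The proofs are in Appendix B.5. The rate in (a) is the classical minimax rate (Ingster & Suslina, 2003), and the extra factor in (b) is the usual price of adaptation (Ingster, 2000). Li & Yuan (2019) study such rates in $L^2$ for Gaussian kernel tests. Balakrishnan & Wasserman (2019) and Chhor & Carpentier (2021) treat Hölder nulls without lower bounds. The contribution of Theorem 5 is that aggregating a Fisher statistic attains these rates for every null.

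# Appendices

## A Preliminaries

**Definition 1.** We call $\varepsilon_t^*$ the minimax rate for (1) if for every $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$, independent of $n$ and $t$, such that:

(i) for every $Q\in\mathcal P$, some test has risk at most $\eta$ when $\varepsilon_t^2=C_\eta(\varepsilon_t^*)^2$;

(ii) for some $Q\in\mathcal P$, which may depend on $n,t,\eta$, every test has risk at least $1-\eta$ when $\varepsilon_t^2=c_\eta(\varepsilon_t^*)^2$.

Implicit constants depend on $d$ and $\delta$. In Theorem 4 they also depend on the density bounds, and in Section 3 on $\alpha$ and $B$.

Let $g=\mu*\varphi$ for a nonzero finite measure $\mu$ on $\mathcal X$. The posterior mean $m_g(y)=y+\nabla\log g(y)$ lies in $\mathcal X$. Its Jacobian is the posterior covariance, so $\log g+|y|^2/2$ is convex. Direct differentiation gives
$$
\nabla\frac{p-q}g(y)=\frac1{g(y)}\int\varphi(y-x)\,(x-m_g(y))\,(P-Q)(dx). \tag{3}
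$$

In the rest of this appendix $R\ge1$. Let $X\sim Q$ and $Z\sim N(0,I_d)$ be independent, and put $Y=X+Z$. Write $\operatorname{dist}(y)$ for the distance from $y$ to $\mathcal X$. Define
$$
\Gamma(y)^2=1+\log E[e^{|Z|^2/4}\mid Y=y],\qquad
\Omega(y,r)=\sup_{|u|\le r}|m_q(y+u)-m_q(y)|,
$$
and let $G=\{\Gamma^2\le2\lambda\}$. Since $Ee^{\Gamma(Y)^2}=e\,2^{d/2}$,
$$
\int\Gamma^2q\lesssim1,\qquad\int_{G^c}\Gamma^2q\lesssim e^{-\lambda}\le\rho_0. \tag{4}
$$

The following four lemmas are proved in Appendix D.

**Lemma 1.** *(a) $\operatorname{dist}(y)\le2\Gamma(y)$ and $|m_q(y+u)-y|\lesssim\Gamma(y)+|u|$.*

*(b) $\int_{\mathcal X}\Omega(x,r)\,dx\lesssim rR^d$ for every $r>0$.*

*(c) Given $Y=y$, we have $|X-m_q(y)|\le\sqrt d\,(\Omega(y,1)+\log(8d))$ with probability at least $3/4$.*

Write $w_-=\max(-w,0)$. Call $y$ *tame* if
$$
|\nabla w(y)|\le9\Big(r+\frac{w_-(y)}r+\sup_{|u|\le r}|\nabla\log q(y+u)|\Big)\quad\text{for all }r\ge1. \tag{5}
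$$

**Lemma 2.** *The integral of $|\nabla w|^2q$ over the points that are not tame is $\lesssim\int(p-2q)_+$. At tame points, $|\nabla w|^2\lesssim\Gamma^2+w_-$.*

**Lemma 3.** *Let $v$ be smooth on a compact interval $J$, let $h\ge0$ be measurable, and let $M>0$. Then*
$$
\int_J(v')^2\,h(v)\,\mathbb 1\{|v'|\le M\}\le\Big(2M+\int_J(v'')_-\Big)\int_{\mathbb R}h.
$$

For $x\in\mathcal X$, let $L(x)\in[0,2R]$ be the infimum of $\ell(I)$ over the cells $I\ni x$ that are not holes. Every cell that contains $x$ and has side less than $L(x)$ is a hole. If $L(x)>0$, let $I(x)$ be the dyadic hole containing $x$ whose side lies in $[L(x)/2,L(x))$. Put
$$
\Lambda=\sqrt d\,L(X)|Z|+dL(X)^2/2.
$$

**Lemma 4.** *If $w(y)\le-6$, then given $Y=y$ we have $\Lambda\ge w_-(y)/2$ with probability at least $3/4$.*

Finally, let $b=\mathbb 1_{\mathcal X}*\varphi$, which is log-concave. Every point of $\mathcal X$ lies in a unit subcube, so $b(y)\gtrsim e^{-(\operatorname{dist}(y)+\sqrt d)^2/2}$. If $Q$ has density of order $R^{-d}$ on $\mathcal X$, then $e^{\Gamma^2}\lesssim1/b$, and hence $\Gamma\lesssim1+\operatorname{dist}$. Together with Lemma 1(a) for the uniform law, these facts give
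$$
|\nabla\log b|\lesssim1+\operatorname{dist},\qquad
\frac{\varphi(z)^2}{b(x+z)}\lesssim e^{-|z|^2/4}\quad(x\in\mathcal X). \tag{6}
$$

## B Proofs of the upper bounds

### B.1 Very high noise

For a kernel $K$ with features $\Phi$, let
$$
\widehat S_K=\frac1{n(n-1)}\sum_{i\ne j}\langle\Phi_{X_i}-E_Q\Phi,\ \Phi_{X_j}-E_Q\Phi\rangle,
\qquad v_P(K)=\|K\|_{L^2(P\otimes P)}.
$$
The covariance operator of $\Phi$ under $P$ has Hilbert–Schmidt norm at most $v_P(K)$. Hoeffding's decomposition therefore gives
$$
E_P\widehat S_K=S_K,\qquad
\operatorname{Var}_P\widehat S_K\le\frac{4S_Kv_P(K)}n+\frac{4v_P(K)^2}{n^2}. \tag{7}
$$

*Proof of Proposition 1.* Let $\kappa=\sup_xK(x,x)$, which we may assume positive. Set
$$
K'=\kappa\sum_{j\ge1}j^{-2}(K/\kappa)^j.
$$
Powers of a kernel are kernels. Hence $K'$ is a kernel, $S_{K'}\ge S_K$ and $|K'|\le2|K|$. Moreover,
$$
\sum_{i+j=k}(ij)^{-2}=k^{-2}\sum_{i+j=k}(i^{-1}+j^{-1})^2\le7k^{-2}.
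$$
Comparing coefficients gives $S_{(K')^2}\le7\kappa S_{K'}$. The triangle inequality for the seminorm $\mu\mapsto(\iint(K')^2d\mu^{\otimes2})^{1/2}$ now yields
$$
\frac{v_P(K')}n\le\frac{v_Q(K')+\sqrt{7\kappa S_{K'}}}n\le2\rho+\sqrt{7\rho S_{K'}}.
$$
By (7), $\widehat S_{K'}$ has mean zero and variance at most $16\rho^2$ under the null. If $S_{K'}\ge C\rho$ with $C\geq 1$, its variance is $O(C^{-1/2})S_{K'}^2$. Reject when $\widehat S_{K'}>C'_\eta\rho$ and apply Chebyshev's inequality. ∎

*Proof of Theorem 1.* For $R\le1$ and $x\in\mathcal X$,
$$
e^{-\sqrt d|y|-d/2}\le\varphi(y-x)/\varphi(y)\le e^{\sqrt d|y|}.
$$
Thus $q/p\le e^{2\sqrt d|y|+d/2}$. Since $\nabla w=(q/p)\nabla(p/q)$, identity (3) gives $F\le S_K$ for the $L^2(dy)$-valued features
$$
\Phi_x(y)=e^{2\sqrt d|y|+d/2}\,\varphi(y-x)\,(x-m_q(y))/\sqrt{q(y)}.
$$
The same bound holds for $\int|\nabla w|^2p$. As $|x-m_q|\le2\sqrt dR$, we have $K(x,x)\lesssim R^2$, so $\operatorname{cost}(K)\lesssim R^2/n$. Apply Proposition 1. ∎

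### B.2 High noise

*Proof of Proposition 2.* Put $\tau=\rho_0/R^d$ and $\bar Q=Q+\tau\,\mathrm{Leb}|_{\mathcal X}$. Write $\bar q=q+\tau b$, $\bar p=p+\tau b$ and $\bar m=m_{\bar q}$.

**The regularization error.** Let $v=\log(p/(\tau b))$ and $H(v)=e^v/(1+e^v)$. Then $|\nabla v|=|m_p-m_b|\le2\sqrt dR$. Also $\Delta v\ge-d$, because $b$ is log-concave. Integration by parts gives
$$
\int\Big|\nabla\log\frac{\bar p}p\Big|^2p
=\tau\int b\,\nabla v\cdot\nabla H(v)
=-\tau\int H(v)\,(b\Delta v+\nabla b\cdot\nabla v)\lesssim\tau R^d=\rho_0.
$$
Here we used $\int b=(2R)^d$ and $\int|\nabla b|\lesssim R^{d-1}$. The same estimate holds with $q$ in place of $p$.

**The proxy.** On $\{w>-6\}$ we have $q\le e^6p$ and $\bar q\le e^6\bar p$. Write
$$
w=\log(\bar p/\bar q)-\log(\bar p/p)+\log(\bar q/q).
$$
Then the part of $F_+$ over $G$ is $\lesssim\rho_0+\int_G|\nabla(\bar p/\bar q)|^2\bar q$. By Lemma 2 and (4), the part over $G^c$ is $\lesssim\rho_0+\int(p-2q)_+$. Also $(p-2q)_+\le\tau b+(p-q)^2/\bar q$.

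By (3), it follows that $F_++\int(p-2q)_+\lesssim\rho_0+S_K$ for the features
$$
\Phi_x(y)=\frac{\varphi(y-x)}{\sqrt{\bar q(y)}}\ \big(1,\ \mathbb 1_G(y)(x-\bar m(y))\big).
$$
It remains to show $\operatorname{cost}(K)\lesssim\rho_0$.

**The $L^2$ norm.** At each point, $\bar m$ is a convex combination of $m_q$ and $m_b$. By Lemma 1(a) and (6), both $|\bar m(y)-y|$ and $|m_b(y)-y|$ are $\lesssim\sqrt\lambda$ on $G$.

Let $V=1+\mathbb 1_G\operatorname{div}\bar m$. The coordinate $\bar m_i$ is increasing in $y_i$ and bounded by $R$. Between two points of $G$ on a unit segment in direction $i$, it therefore increases by $O(D)$. Hence the integral of $V$ over any unit cube is $O(D)$.

Define $\mathsf Tg=\int\Phi_xg(x)\,\bar Q(dx)$ on $L^2(\bar Q)$. Since $\operatorname{div}\bar m$ is the trace of the posterior covariance, Cauchy–Schwarz gives
$$
|\mathsf Tg(y)|^2\le V(y)\int\varphi(y-x)g(x)^2\,\bar Q(dx).
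$$
Summing over unit cubes shows $\|\mathsf T\|^2\lesssim D$. Next,
$$
\|\mathsf T\|_{\rm HS}^2=\int K(x,x)\,\bar Q(dx)\le\int e^{-\operatorname{dist}(y)^2/2}V(y)\,dy\lesssim R^d.
$$
For the last step, the exponential factors over coordinates, and $\int\partial_i\bar m_i\,dy_i\le2R$. Since $Q\le\bar Q$,
$$
\|K\|_{L^2(Q\otimes Q)}\le\|\mathsf T^*\mathsf T\|_{\rm HS}\le\|\mathsf T\|\,\|\mathsf T\|_{\rm HS}\lesssim\sqrt{DR^d}=n\rho_0.
$$

**The diagonal.** Let $\bar v=\log(\bar q/(\tau b))\ge0$. Then $x-\bar m(y)=x-y-\nabla\log b-\nabla\bar v$. By (6),
$$
K(x,x)\lesssim\frac1\tau\int e^{-|y-x|^2/4}\big(1+|y-x|^2+\mathbb 1_G|\nabla\bar v|^2e^{-\bar v}\big)\,dy.
$$
We have $\partial_{ii}\bar v\ge-1$ everywhere, and $|\nabla\bar v|=|\bar m-m_b|\lesssim D$ on $G$. Apply Lemma 3 along coordinate lines with $h(s)=e^{-s}\mathbb 1\{s\ge0\}$. It shows that $\mathbb 1_G|\nabla\bar v|^2e^{-\bar v}$ has integral $O(D)$ over any unit cube. Thus $K(x,x)\lesssim D/\tau=n^2\rho_0$. ∎

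*Proof of Proposition 3.* Consider first one nonzero admissible $a$ with finite norm. Sums below run over dyadic cubes of positive $Q$-mass. Summing over generations gives
$$
\sum_{J\subseteq I}a_Ia_J\frac{Q(J)}{Q(I)}\le2\|a\|^2. \tag{8}
$$
Keep a cube $J$ if $\sum_{I\supseteq J}a_I/Q(I)\le n\|a\|$, and set
$$
K(x,x')=\sum_{J\text{ kept}}\frac{a_J}{Q(J)}\mathbb 1_J(x)\mathbb 1_J(x').
$$
The rule gives $K(x,x)\le n\|a\|$, and (8) gives $\|K\|_{L^2(Q\otimes Q)}\le2\|a\|$. So $\operatorname{cost}(K)\le3\|a\|/n$.

The kept holes contribute at most $4S_K$ to $\mathcal H(a)$. By (8), the discarded cubes satisfy $\sum a_JQ(J)\le2\|a\|/n$. Hence $\mathcal H(a)\le4S_K+2\|a\|/n$. For a sequence of weights, add the kernels and apply Proposition 1. ∎

We record one consequence. Let $\omega(\ell)=\ell^2(1\wedge\ell)^d$. For $R\ge1$,
$$
\Psi:=E\,\omega(L(X))\quad\text{is detectable at level }\rho_1. \tag{9}
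$$
Indeed, the weights $a_I=\omega(\ell(I))$ are admissible, and $\Psi\lesssim\mathcal H(a)$ because $I(x)$ is a hole. If $L_0=1$, summing over dyadic sides gives $\|a\|^2=\sum_\ell(2R/\ell)^d\omega(\ell)^2\lesssim n^2\rho_1^2$. If $L_0>1$, retain only the sides $\ell\ge L_0$. The same norm bound holds, and the omitted part of $\Psi$ is at most $4L_0^2\lesssim\rho_1$.

*Proof of Theorem 2.* The assumption says $e^{2dR^2}\le n^{1/(1+\delta)}$. In particular $n\ge R^{d/2}$ and $D=R$. By Proposition 2 and (9), it suffices to prove that $\Psi\le A\rho_1$ implies $F_-\le C_A/n$, for each fixed $A$. We may take $n$ large in terms of $A$, since always $F\le4dR^2\le2\log n$.

Let $w(y)\le-6$ and $h=\operatorname{dist}(y)$. Given $Y=y$ we have $|Z|\le h+2\sqrt dR$, so $\Lambda\ge3$ forces $L(X)\gtrsim1/(R+h)$. Lemma 4 and Markov's inequality give
$$
q(y)\lesssim e^{-h^2/2}\,Q\Big\{L\ge\frac c{R+h}\Big\}\lesssim\frac An\,(R+h)^{2d+4}e^{-h^2/2}. \tag{10}
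$$
On the other hand, $q(y)\gtrsim e^{-(h+2\sqrt dR)^2/2}$. Comparing the two bounds,
$$
n^{\delta/(1+\delta)}\lesssim A(R+h)^{2d+4}e^{2\sqrt dRh}.
$$
As $R\le\sqrt{\log n}$, this forces $h\ge c'\sqrt{\log n}$ for large $n$. Integrate (10) over that region and use $|\nabla w|^2\le4dR^2$. The Gaussian tail absorbs all powers of $\log n$, leaving $F_-\lesssim A/n$. ∎

### B.3 Low noise: proof of Theorem 3

Lemma 4 gives
$$
\int_{w\le-6}w_-\,q\le\tfrac83E[\Lambda;\Lambda\ge3]\lesssim\Psi.
$$
For the last step, use $\Lambda\mathbb 1\{\Lambda\ge3\}\le\Lambda^{d+2}$ when $L(X)<1$.

If $n<R^{d/2}$, Lemma 2 and (4) give $F\lesssim1+\Psi$. Here $\rho_1\gtrsim1$, so (9) finishes the proof.

Assume now that $n\ge R^{d/2}$. Let $T$ be the set of tame points of $G$ with $w\le-6$. By Lemma 2 and (4),
$$
F_-\lesssim\int(p-2q)_++\rho_0+\Psi+\int_T|\nabla w|^2q.
$$
Since $\rho_0\lesssim\rho_2$, Proposition 2 and (9) leave only the last integral to handle.

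**Step 1: localizing at a hole.** Let $\mathcal E$ be the event that $Y\in T$ and the conclusions of Lemmas 1(c) and 4 both hold. Given $Y=y\in T$, it has probability at least $1/2$. Hence
$$
\int_T|\nabla w|^2q\le2E\big[|\nabla w(Y)|^2;\mathcal E\big].
$$
On $\mathcal E$ we have $|\nabla\log q(Y)|\le|Z|+|X-m_q(Y)|$. So (5) gives
$$
|\nabla w(Y)|\lesssim|Z|+r+\Lambda/r+\Omega(Y,r)\qquad(r\ge1). \tag{11}
$$
Also $\Omega(Y,r)\lesssim D+r$, by Lemma 1(a) and $m_q\in\mathcal X$.

Fix $X=x$ and an integer $k\ge1$. Let $\mathcal E_{x,k}$ be the set of $y$ with $k-1\le|y-x|<k$ for which $\mathcal E$ occurs, and suppose it is nonempty. Write
$$
I=I(x),\qquad\ell=\ell(I),\qquad\ell_+=1\vee\ell,\qquad r=k\ell_+.
$$
The inequality $\Lambda\ge3$ shows that $I(x)$ exists and that $\ell\ge c/k$. On $\mathcal E_{x,k}$ we have $w_-\le2\Lambda\lesssim r^2$ and $\Omega(y,r)\le2\Omega(x,2r)$. Thus (11) gives
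$$
|\nabla w|\lesssim M:=r+\min\{D,\Omega(x,2r)\}.
$$
The same two bounds on $\Omega$ show that $m_q$ has oscillation $O(M)$ on $\mathcal E_{x,k}$.

On a line in direction $i$, let $J$ be the smallest closed interval containing the points of $\mathcal E_{x,k}$. Since $(\partial_{ii}w)_-\le\partial_i(m_q)_i$, we have $\int_J(\partial_{ii}w)_-\lesssim M$. Apply Lemma 3 with $h=\mathbb 1_{[-Cr^2,0]}$. Combined with the pointwise bound, it yields
$$
\int_{\mathcal E_{x,k}}|\nabla w(y)|^2\varphi(y-x)\,dy\lesssim k^de^{-(k-1)^2/2}\min\{r^2M,\ M^2\}. \tag{12}
$$

**Step 2: choosing the weights.** For every dyadic $I$ of side $\ell\le D$, put
$$
M_{I,k}=\min\Big\{D,\ \ell_++\sup_{x\in I}\Omega(x,2k\ell_+)\Big\}.
$$
This does not depend on $P$ and increases with $I$. For $I=I(x)$ we have $M\le2kM_{I,k}$.

For $x,x'\in I$ we have $\Omega(x,2k\ell_+)\le2\Omega(x',(2k+\sqrt d)\ell_+)$. Averaging over $x'$ and using Lemma 1(b) gives
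$$
\sum_{\ell(I)=\ell}M_{I,k}\lesssim k\ell_+(R/\ell)^d. \tag{13}
$$

We now integrate (12) against $Q(dx)$ and sum over $k$, in three ranges of $\ell$. Powers of $k$ are harmless in Proposition 3 because of the Gaussian factor.

- **The range $\ell>D$.** Here $M^2\lesssim k^2\omega(L(x))$, so the total contribution is $O(\Psi)$.

- **The range $c/k\le\ell\le\sqrt D$.** Here $r^2M\lesssim k^5\ell^2M_{I,k}$. The weights $a_I=\ell^2M_{I,k}$, restricted to this range, are admissible. By (13) and $M_{I,k}\le D$,
$$
\|a\|^2\lesssim kDR^d\sum_{c/k\le\ell\le\sqrt D}\ell^{4-d}\ell_+\lesssim k^{C}n^2\rho_2^2.
$$

- **The range $\sqrt D<\ell\le D$.** Here $M^2\lesssim k^2M_{I,k}^2$. Use the weights $M_{I,k}^2$ one generation at a time. Each such family is admissible, and by (13) its norm is $\lesssim(kD^3R^d\ell^{1-d})^{1/2}$. If $d\ge2$, these norms sum geometrically to
$$
O\big((kR^dD^{(7-d)/2})^{1/2}\big)=O(\sqrt k\,n\rho_2).
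$$

Proposition 3 completes the proof for $d\ge2$.

**Step 3: the last range when $d=1$.** Each generation now has norm $\lesssim\sqrt k\,R^2\asymp\sqrt k\,n\rho_1$. The $O(k)$ generations with $\ell\le8k$ are therefore covered by Proposition 3.

Suppose $\ell>8k$. Taking $r=\ell/4$ in (11) gives $|w'(Y)|\lesssim\ell+\Omega(Y,\ell/4)$. The term $\ell$ contributes $O(\Psi)$. If $Q$ is a point mass, then $\Omega\equiv0$ and we are done. Otherwise $m_q$ is strictly increasing, so the set $\mathcal Y_j=m_q^{-1}(2^{-j}R\,\mathbb Z)$ has $O(2^j)$ points.

Choose $j\ge0$ with $2^{-j}R\le\Omega(Y,\ell/4)\le2^{1-j}R$. By continuity, some $y\in\mathcal Y_j$ lies within $\ell/4$ of $Y$. Then $|X-y|<L(X)$. The remaining contribution is thus at most a constant times
$$
\Psi'=R^2\sum_{j\ge0}4^{-j}\sum_{y\in\mathcal Y_j}\pi(y),\qquad\pi(y)=Q\{x:|x-y|<L(x)\}.
$$
Each $x$ counted by $\pi(y)$ lies in a closed hole with endpoint $y$. These holes form two nested families. So if $\pi(y)>0$, one of them, say $I$, has $Q(I)\ge\pi(y)/3$.

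On each side of $y$ and for each $i\ge0$, let $I_i$ be the smallest closed interval with endpoint $y$ and $nQ(I_i)\ge(4/3)^i$, if one exists. It may be a single point. Summing over both sides, define
$$
K_y=\sum_i(4/3)^{-i/4}\,\frac{\mathbb 1_{I_i}\otimes\mathbb 1_{I_i}}{Q(I_i)}.
$$
This kernel has cost $O(1/n)$. If $(4/3)^i\le nQ(I)<(4/3)^{i+1}$, then $I_i\subseteq I$ and $P(I_i)\le\frac23Q(I_i)$. Hence $nS_{K_y}\ge(4/3)^{3i/4}/9$. In all cases,
$$
(n\pi(y))^{3/4}\lesssim1+nS_{K_y}.
$$
The kernel $K=\sum_j2^{-3j/2}\sum_{y\in\mathcal Y_j}K_y$ also has cost $O(1/n)$. Subadditivity of $s\mapsto s^{3/4}$ gives
$$
(n\Psi'/R^2)^{3/4}\le\sum_j2^{-3j/2}\sum_{y\in\mathcal Y_j}(n\pi(y))^{3/4}\lesssim1+nS_K.
$$
By Proposition 1, $\Psi'$ is detectable at level $R^2/n\asymp\rho_1$. ∎

### B.4 Nulls with bounded densities: upper bound in Theorem 4

Let $\widetilde F=\int|\nabla w|^2p=t\widetilde{\mathbb F}_t$. The case $R\le1$ was covered in the proof of Theorem 1.

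For $R\ge1$ we have $q\asymp b/R^d$ and $|\nabla\log q|\lesssim\Gamma\lesssim1+\operatorname{dist}$. Jensen's inequality gives $\int|\nabla\log p|^2p\le d$. Hence $\widetilde F\lesssim1$ for every $P$, which settles the case $n<R^{d/2}$.

On $\{p\ge q/2\}$ we have $|\nabla w|^2p\le2|\nabla(p/q)|^2q$. At tame points of $\{p<q/2\}$, Lemma 2 gives
$$
|\nabla w|^2p\lesssim(\Gamma^2+w_-)e^wq\lesssim\Gamma^2(p-q)^2/q.
$$
The other points of $\{p<q/2\}$ contribute $\lesssim\int(p-2q)_+\le\int(p-q)^2/q$. So $\widetilde F\lesssim S_K$ for
$$
\Phi_x(y)=\varphi(y-x)\,q(y)^{-1/2}\,\big(\Gamma(y),\ x-m_q(y)\big).
$$
By (6), $|\Phi_x(y)|\lesssim R^{d/2}e^{-|y-x|^2/10}$. Thus $|K(x,x')|\lesssim R^de^{-|x-x'|^2/20}$, and
$$
\operatorname{cost}(K)\lesssim R^{d/2}/n+R^d/n^2\lesssim R^{d/2}/n\qquad(n\ge R^{d/2}).
$$
Apply Proposition 1. ∎

### B.5 Aggregation: testing in total variation

We return to the original units and put $\bar q_t=1+q_t$. Suppose $f_t,g_t$ are Gaussian smoothings of finite signed measures on the cube. The functions $f_t,g_t,\bar q_t$ all solve the heat equation, so integration by parts gives the standard dissipation identity
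$$
\frac d{dt}\int\frac{f_tg_t}{\bar q_t}=-\int\nabla\frac{f_t}{\bar q_t}\cdot\nabla\frac{g_t}{\bar q_t}\ \bar q_t.
$$
Also $\int f_tg_t/\bar q_t\to0$ as $t\to\infty$. With $K_t(x,x')=\int\varphi_t(y-x)\varphi_t(y-x')\bar q_t(y)^{-1}dy$, it follows that
$$
\widehat A_t=\widehat S_{K_t},\qquad A_t:=\int_t^\infty\mathbb U_s\,ds=\int\frac{(p_t-q_t)^2}{\bar q_t}=S_{K_t}.
$$

*Proof of Proposition 4.* Averaging the finite difference over a Gaussian step gives
$$
E\,\Delta^m_{\sqrt tZ}\,g=(-1)^mg+\sum_{j=1}^m(-1)^{m-j}\binom mj\,g*\varphi_{j^2t}.
$$
Gaussian smoothing contracts $L^1$, so $\|g\|_1\lesssim t^{\alpha/2}+\|p_t-q_t\|_1$. By Cauchy–Schwarz, the integral of $|p_t-q_t|$ over $[-2,2]^d$ is at most $\sqrt{(1+4^d)A_t}$. The integral over the complement is at most $4de^{-1/(2t)}\lesssim t^{\alpha/2}$. ∎

*Proof of Theorem 5.* Let
$$
\kappa(y,y')=\sup_{x\in\mathbb R^d}\varphi_t(y-x)\varphi_t(y'-x)=(2\pi t)^{-d}e^{-|y-y'|^2/(4t)}.
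$$
Cauchy–Schwarz gives $\big(\int\varphi_t(y-x)\varphi_t(y'-x)P(dx)\big)^2\le\kappa(y,y')p_t(y)p_t(y')$. With $u=p_t/\bar q_t$, we obtain
$$
v_P(K_t)^2\le\iint\kappa(y,y')u(y)u(y')\,dy\,dy'\le(\pi t)^{-d/2}\int u^2\le2t^{-d/2}(1+A_t).
$$
Put $r_t=t^{-d/4}/n$. If $r_t\le1$, then $v_P(K_t)/n\lesssim r_t+\sqrt{r_tA_t}$. By (7), $\widehat A_t$ has variance $O(r_t^2)$ under the null. If $A_t\ge C_\eta r_t$, then $\widehat A_t\ge A_t/2$ with probability at least $1-\eta/2$.

For (a), the chosen $t$ satisfies $r_t=t^\alpha$. The claim follows from Proposition 4 and Chebyshev's inequality.

For (b) and large $n$, the grid contains a $t$ with $t^\alpha\asymp r_t\sqrt{\log\log n}$. The same argument at this $t$ bounds the Type II error.

For the Type I error we use the inequality of Giné, Latała & Zinn (2000); see also Giné & Nickl (2016, Section 3.4.3). Let $h$ be bounded and symmetric, with $E_Qh(x,X)=0$ for all $x$. For a universal $C$ and all $s>0$, with probability at least $1-Ce^{-s}$ under $Q$,
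$$
\sum_{i\ne j}h(X_i,X_j)\le C\Big(n\|h\|_2\sqrt s+n\|h\|_{\rm op}s+\big(n\sup_xE_Qh(x,X)^2\big)^{1/2}s^{3/2}+\|h\|_\infty s^2\Big).
$$
Here $\|h\|_2$ is the $L^2(Q\otimes Q)$ norm and $\|h\|_{\rm op}$ is the operator norm on $L^2(Q)$.

Let $h$ be the centered version of $K_t$, and put $N=t^{-d/2}$. We have $0\le K_t\le N$ and $\int K_t(x,x')Q(dx')\le1$. Therefore $\|h\|_{\rm op}\le1$, while $\|h\|_\infty$ and $\sup_xE_Qh(x,X)^2$ are $O(N)$. Take $s=2\log\log n$. For $\log n\le N\le n^2/\log n$, the bound is $O(n\sqrt{Ns})$. A union bound over the $O(\log n)$ grid points gives Type I error $O(1/\log n)$. ∎

## C Lower bounds

We use the rescaled units again. Constants in this appendix may also depend on $\eta$.

**Theorem 6.** *Fix $\eta\in(0,1)$. In each case below there is a null for which every test has risk at least $1-\eta$ against $\{F\ge c\rho\}$:*

*(i) $\rho=R^2/n$, if $R\le R_0$, with $c$ depending on $R_0$;*

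*(ii) $\rho=\rho_0$, if $1\le R^{d/2}\le n$;*

*(iii) $\rho=\rho_1$, if $t\le(1-\delta)t_*$;*

*(iv) $\rho=\rho_2$, if $t\le(1-\delta)t_*$ and $n\ge R^{d/2}$.*

### C.1 Indistinguishable alternatives

We use the random-sign method of Ingster and of Paninski (2008). A *block* $A$ is a set split into halves $A^\pm$ of equal $Q$-mass. Put $h_A=\mathbb 1_{A^+}-\mathbb 1_{A^-}$. Suppose the $h_A$ are orthogonal in $L^2(Q)$, and let $P_\xi=(1+\sum_A\xi_Ah_A)Q$ be a random probability measure. With $\xi'$ an independent copy of $\xi$,
$$
1+\chi^2(EP_\xi^{\otimes n}\,\|\,Q^{\otimes n})=E\Big(1+\sum_A\xi_A\xi'_AQ(A)\Big)^n\le E\exp\Big(n\sum_A\xi_A\xi'_AQ(A)\Big). \tag{14}
$$
Every test has risk at least $1-\sqrt{\chi^2}-\Pr(P_\xi\notin H_1)$.

Take $N$ disjoint blocks of mass $W/N$ and independent symmetric $\xi_A=\pm\gamma$, where $\gamma\le1$. Then (14) is at most $\exp(n^2\gamma^4W^2/(2N))$. So $\chi^2$ is as small as we wish when
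$$
\gamma^2W\le c\sqrt N/n. \tag{15}
$$

The critical dimensions need many scales in the same region of space. Let $\nu$ be a probability measure with nested partitions into $N_1,\dots,N_J$ blocks of equal mass. Assume that each half of a block at level $j<J$ is a union of blocks at level $j+1$. Assume also that $N_{j+1}\ge4N_j$ and $N_J\le N_1^2$.

**Lemma 5.** *There is $W\in[c\sqrt{N_J}/n,\sqrt{N_J}/n]$ with the following property. Let $Q=W\nu+Q'$ be a probability measure with $Q'\perp\nu$. Then every test has risk at least $1-\eta$ against the laws $P=P'+Q'$ such that:*

- *$0\le P'\le2W\nu$;*
- *$P'$ vanishes on a disjoint family of half-blocks, and the total $Q$-masses $\mu_j$ of its members at level $j$ satisfy $\sum_j\mu_j/\sqrt{N_j}\ge c\sqrt J/n$.*

*Proof.* Note that $J\le1+\log_4N_1$. If $N_1$ is bounded, apply (15) at level $J$ with $\gamma=1$ and $W=c\sqrt{N_J}/n$.

Otherwise take $W=\sqrt{N_J}/n$, so that $nQ(A)\le1$ for every block. Fix a small $\theta>0$. Mark the blocks independently, using probability $\theta_j=\theta\sqrt{N_j/(JN_J)}$ at level $j$. Then $\sum_j\theta_j\le2\theta$. Let $\xi_A$ be an independent sign if $A$ is marked and has no marked ancestor, and zero otherwise. Averaging over the signs in (14), and then over the marks, gives
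$$
1+\chi^2\le\prod_j\Big(1+\theta_j^2\big(\cosh(\sqrt{N_J}/N_j)-1\big)\Big)^{N_j}\le e^{\theta^2}.
$$

Let $U$ be the sum of $W/(2N_j^{3/2})$ over all marked blocks, where $j$ is the level of the block. Then $EU=\theta\sqrt J/(2n)$. The number of marks at each level is binomial with mean at least $\theta\sqrt{N_1/J}$. So $\operatorname{Var}U/(EU)^2\to0$ as $N_1\to\infty$. Blocks with a marked ancestor contribute at most $2\theta EU$ to the mean.

By the inequalities of Chebyshev and Markov, $\sum_j\mu_j/\sqrt{N_j}\ge EU/2$ with probability at least $1-9\theta$ once $N_1$ is large. Choose $\theta$ small in terms of $\eta$. ∎

### C.2 The uniform null

*Proof of Theorem 6(i).* Let $Q$ be uniform on $\mathcal X$ and $dP=(1+\gamma x_1/R)\,dQ$, with $\gamma=c/\sqrt n$. Then $\chi^2(P^{\otimes n}\|Q^{\otimes n})\le e^{c^2}-1$ and $p/q\in[1/2,2]$. For $|y|\le1$, the posterior is comparable to $Q$ and $q(y)\gtrsim1$. On this ball,
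$$
\partial_1(p/q)=\gamma\operatorname{Var}(X\cdot e_1\mid Y=y)/R\gtrsim\gamma R.
$$
Hence $F\asymp\widetilde F\gtrsim R^2/n$. ∎

For bounded $R\ge1$, each of $\rho_0,\rho_1,\rho_2$ is $O(1/n)$, so (i) covers all cases. From now on, fix a large constant $\ell_0$ and assume $R$ is sufficiently large. The *core* of a half-block of side $\ell$ is the set of its points at distance at least $\ell/8$ from its relative boundary. It carries a fixed fraction of the mass of the half-block.

*Lower bound in Theorem 4.* Keep $Q$ uniform. As blocks, use the dyadic cubes with side in $[\ell_0,2\ell_0)$, bisected in the first coordinate. Take $\gamma^2=c(1\wedge R^{d/2}/n)$ in (15). On the two cores of a block, $p/q-1$ has opposite signs and magnitude at least $\gamma/2$. Also $p\asymp q\asymp R^{-d}$ on $\mathcal X$. Cauchy–Schwarz along the segments joining the cores gives $\widetilde F\asymp F\gtrsim\gamma^2$. ∎

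### C.3 Emptied regions

Put $\beta=\delta/4$. Let $\mathcal B\subset\mathcal X$ be the cube of side $\beta R$ at the corner $(R,\dots,R)$, and let $x_\circ$ be the opposite corner of $\mathcal X$. If $t\le(1-\delta)t_*$ and $y$ is within $\beta R$ of $\mathcal B$, then
$$
\varphi(y-x_\circ)\le e^{-2d(1-\beta)^2R^2}\le n^{-1}e^{-\delta R^2}. \tag{16}
$$

*Proof of Theorem 6(iii).* Apply Lemma 5 with $\nu$ uniform on $\mathcal B$ and $Q'$ an atom at $x_\circ$. The blocks are dyadic subcubes of $\mathcal B$ with sides $\ell_j\ge\ell_0$, bisected in the first coordinate. Thus $N_j=(\beta R/\ell_j)^d$. We require $N_J\le n^2$, which ensures $W\le1$.

Let $x\in\mathcal B$. By (16), the posterior weight of $x_\circ$ at $x+z$ is at most $e^{-\delta R^2/2}$ for $|z|\le\beta R$. Applying (6) to $\mathcal B$, and using a Gaussian tail bound for larger $z$, gives $E|\nabla\log q(x+Z)|^2\le C_d$.

Now let $x$ lie in the core of an emptied half-block of side $\ell$. The quantity $|\nabla\log p(y)|^2+\operatorname{div}m_p(y)$ is the posterior mean squared distance to $y$ under the prior $P$. At $y=x+Z$ it is at least $(\ell/8-|Z|)_+^2$. Gaussian integration by parts gives
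$$
E\operatorname{div}m_p(x+Z)=d+E[Z\cdot\nabla\log p(x+Z)]\le2d+E|\nabla\log p(x+Z)|^2.
$$
As $\ell_0$ is large, it follows that $E|\nabla w(x+Z)|^2\gtrsim\ell^2$. Integrating against $Q$ gives $F\gtrsim\sum_j\mu_j\ell_j^2$.

It remains to choose the levels.

- For $d\le3$, take $J=N_1=1$. Then $F\gtrsim R^2/n$.
- For $d\ge5$, take $J=1$ and the smallest permitted side, which is of order $L_0$. Then $F\gtrsim R^{d/2}L_0^{2-d/2}/n$.
- For $d=4$, take that same finest level and all coarser levels with $N_j\ge\sqrt{N_J}$. Then $J\asymp\log(2R/L_0)$ and $\ell_j^2\asymp R^2/\sqrt{N_j}$, so $F\gtrsim R^2\sqrt J/n$.

Each bound is of order $\rho_1$. ∎

### C.4 Moving jumps

Write $\mathcal B=\mathcal B_1\times\mathcal B'$, where $\mathcal B'$ has dimension $d-1$. Put $a=\max\{2\ell_0,\beta D/16\}$. Choose an even number, of order $R/D$, of points $s_i$ spaced $4a$ apart, with $s_i,s_i-a\in\mathcal B_1$.

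Let $\nu$ be uniform on the union of the *light sheets* $\{s_i\}\times\mathcal B'$. For $d=1$ these are points. Let $\nu'$ be its translate by $-ae_1$, which lives on the *heavy sheets*. The null is
$$
Q=W\nu+We^{a^2/2}\nu'+\big(1-W-We^{a^2/2}\big)\delta_{x_\circ}.
$$
In (ii) the last coefficient will vanish, and in (iv) the bound (16) applies.

Let $\sigma$ be the surface density of $W\nu$, and let $\phi$ be the univariate standard normal density. Suppose $P$ multiplies the light sheets by a factor within $\gamma$ of one. Suppose this factor equals $1+\xi$ on a half-block of side $\ell\in[\ell_0,a]$. For $(s_i,y')$ in its core and $y=(s_i+z,y')$ with $0\le z\le1$,
$$
q(y)=\sigma\phi(z)\big(1+e^{-az}+O(e^{-c\ell^2})\big),\qquad
p(y)-q(y)=\sigma\phi(z)\big(\xi+O(\gamma e^{-c\ell^2})\big). \tag{17}
$$
Indeed, the adjacent heavy sheet contributes the factor $e^{a^2/2}\phi(z+a)=\phi(z)e^{-az}$. Transverse distances above $\ell/8$ give a relative error $O(e^{-c\ell^2})$. Sheets that are $j\ne0$ periods away lie at distance at least $2a|j|$, and together contribute $O(\sigma e^{-a^2})$. When the atom is present, we have $\sigma\gtrsim1/(nR^d)$, so (16) makes it negligible.

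*Proof of Theorem 6(ii).* Take $W=1/(1+e^{a^2/2})$. Pair consecutive light sheets, and partition $\mathcal B'$ into dyadic cubes of side $\ell\in[\ell_0,2\ell_0)$. The two halves of a block are the copies of one such cube on a pair of sheets. There are $N\asymp R^d/D$ blocks.

Set $\gamma^2=c\sqrt N/(nW)$, as in (15). For small $c$ we have $\gamma\le1/2$, because $\sqrt N/n\lesssim e^{-\lambda}$ and $1/W\lesssim e^{\lambda/2}$. By (17), above each core,
$$
\frac pq-1=\pm\gamma\,\frac{1+O(e^{-c\ell_0^2})}{1+e^{-az}}.
$$
So $w$ changes by $\gtrsim\gamma$ between $z=0$ and $z=1/a$. Cauchy–Schwarz gives $\int_0^{1/a}|\partial_1w|^2q\,dz\gtrsim\sigma\gamma^2a$. Integrating over the cores,
$$
F\gtrsim\gamma^2aW\asymp D\sqrt N/n\asymp\rho_0.\qquad∎
$$

*Proof of Theorem 6(iv).* If $d=1$, then $\rho_2\lesssim\rho_1$. If $d\ge6$ or $D$ is bounded, then $\rho_2\asymp\rho_0$. So assume that $2\le d\le5$ and that $D$ is large.

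Apply Lemma 5 with blocks that are dyadic subcubes of individual light sheets, bisected in the second coordinate. Use sides $\ell_j\in[\ell_0,\sqrt a]$, so that $N_j\asymp R^d/(D\ell_j^{d-1})$. The null is a probability measure, since $W(1+e^{a^2/2})\lesssim e^{-\lambda/2}$ and $\lambda\ge D^2$ is large.

Above the core of an emptied half-block of side $\ell$, (17) gives
$$
p(y)=\sigma\phi(z)\big(e^{-az}+O(e^{-c\ell^2})\big),\qquad q(y)\asymp\sigma.
$$
Thus $w$ falls by $\gtrsim\ell^2$ between $z=0$ and $z=\ell^2/a\le1$. Cauchy–Schwarz gives $\int_0^1|\partial_1w|^2q\,dz\gtrsim\sigma a\ell^2$, and therefore $F\gtrsim D\sum_j\mu_j\ell_j^2$.

- For $d\le4$, take $J=1$ and $\ell_1\asymp\sqrt D$. Then $F\gtrsim R^{d/2}D^{(7-d)/4}/n$.
- For $d=5$, take all dyadic sides in $[\ell_0,a^{1/4}]$. The condition $N_J\le N_1^2$ holds because $N_1^2/N_J\gtrsim R^5/D^3\ge R^2$. Here $J\asymp\log D$ and $\ell_j^2\sqrt{N_j}\asymp\sqrt{R^5/D}$, so $F\gtrsim\sqrt{R^5D\log D}/n$.

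Both bounds are of order $\rho_2$. ∎

## D Deferred proofs

*Proof of Lemma 1.* (a) Given $Y=y$ we have $|Z|\ge\operatorname{dist}(y)$, which gives the first claim. The function
$$
f(u)=\log E[e^{-u\cdot Z}\mid Y=y]
$$
is convex, with $f(0)=0$ and $\nabla f(u)=m_q(y+u)-y$. Young's inequality gives $f(u)\le|u|^2+\Gamma^2$, and convexity gives $f(u)\ge-f(-u)$. Put $r=|u|+\Gamma$. Then $|f|\le5r^2$ on the ball of radius $2r$, so $|\nabla f(u)|\le10r$ by convexity.

(b) The function $\psi(u)=\log E[e^{u\cdot(X-m_q(x))}\mid Y=x]$ is nonnegative and convex, with gradient $m_q(x+u)-m_q(x)$. Put $s=2\sqrt d\,r$. The ball of radius $2r$ lies in the convex hull of the points $\pm se_i$. Therefore
$$
\Omega(x,r)\le\frac1r\sup_{|u|\le2r}\psi(u)\le\frac sr\sum_i\big[(m_q)_i(x+se_i)-(m_q)_i(x-se_i)\big].
$$
The $i$th bracket is nonnegative, and its integral over $x_i\in\mathbb R$ is at most $4sR$. Integrate the other coordinates over $[-R,R]^{d-1}$.

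(c) With $\psi$ defined at $y$, we have $\psi(\pm e_i)\le\Omega(y,1)$. Apply the exponential Markov inequality in these $2d$ directions. ∎

*Proof of Lemma 2.* Suppose (5) fails at $y$ for some $r\ge1$. Let $\sigma$ be the supremum in (5), and put $s=\nabla\log p(y)$. Then $|\nabla w(y)|\le2|s|$ and
$$
\zeta:=r|s|/8\ \ge\ r^2+w_-(y)+r\sigma.
$$
Let $u$ lie in the ball of radius $1/4$ centered at $(r-1/4)s/|s|$. Then $|u|\le r$ and $s\cdot u\ge4\zeta$. Convexity of $\log p+|y|^2/2$ and the definition of $\sigma$ give
$$
p(y+u)\ge p(y)e^{s\cdot u-|u|^2/2}\ge q(y)e^{3\zeta},\qquad q(y+u)\le q(y)e^\zeta.
$$
Also $\varphi(u)\gtrsim e^{-\zeta}$ and $\zeta\ge1$. Hence
$$
\big(\varphi*(p-2q)_+\big)(y)\gtrsim q(y)e^{2\zeta}\gtrsim q(y)|\nabla w(y)|^2.
$$
Integrating proves the first claim. For the second, take $r=\sqrt{1+w_-}$ in (5) and use Lemma 1(a). ∎

*Proof of Lemma 3.* By the area formula, the left side equals
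$$
\int h(s)\sum_{y\in J:\,v(y)=s}|v'(y)|\,\mathbb 1\{|v'(y)|\le M\}\,ds.
$$
By Sard's theorem, for almost every $s$ the roots are finitely many and simple, so the signs of $v'$ at them alternate. Pair each upward crossing $y_1$ with the next downward crossing $y_2$. Then
$$
|v'(y_1)|+|v'(y_2)|=v'(y_1)-v'(y_2)\le\int_{y_1}^{y_2}(v'')_-.
$$
These intervals are disjoint. At most two roots are unpaired, and each contributes at most $M$. ∎

*Proof of Lemma 4.* Any union $U$ of cells that are not holes satisfies $P(U)\ge Q(U)/4$. For dyadic cubes, pass to the maximal ones, which are disjoint. For intervals, $U$ is an increasing limit of finite subunions, and each finite family has a subcover of multiplicity at most two.

For $s>0$, the set $\{x\in\mathcal X:|x-y|+\sqrt dL(x)<s\}$ is covered by such cells lying inside the ball $\{|x-y|<s\}$. Hence
$$
P\{|x-y|<s\}\ge\tfrac14\,Q\{|x-y|+\sqrt dL(x)<s\}.
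$$
Integrate against $(2\pi)^{-d/2}se^{-s^2/2}\,ds$ and divide by $q(y)$. This gives $e^{w(y)}\ge\frac14E[e^{-\Lambda}\mid Y=y]$. By Markov's inequality,
$$
\Pr\{\Lambda<w_-(y)/2\mid Y=y\}\le4e^{w(y)/2}\le4e^{-3}<\tfrac14.\qquad∎
$$
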